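# On bounded algebras of quasi-Toeplitz matrices with a real nonsymmetric symbol

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $w$ be a real trigonometric polynomial, $T(w)$ its semi-infinite Toeplitz matrix, and $A=T(w)+E$ with $E$ Hermitian and compact on $\ell^2$. If $w$ is even, the algebras of Bini and Meini provide a finitely supported $E$ such that the infinity norm of every polynomial $p(A)$ is bounded by the Wiener norm of its symbol $p\circ w$. We prove that, if no translate of $w$ is even, then for every Hermitian trace class $E$ the worst ratio of these norms grows at least as a power of the degree $n$ of $p$. The lower bound has order $n^{1/8}$ when $w$ has a unique maximum point. On the other hand, we construct for every $w$ a Hermitian compact $E$ for which the ratio is bounded by an absolute constant. If the critical points of $w$ are nondegenerate, a bounded ratio is obtained with $E$ in all the Schatten classes $\mathcal S_q$, $q>1$. For these symbols the trace class is therefore the exact threshold in the Schatten scale.

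## 1 Introduction

This paper examines whether a Toeplitz matrix must be symmetric in order to lie, up to a compact correction, in a matrix algebra whose infinity norm is controlled by the symbols.

To be precise, let $\mathcal W$ be the Wiener algebra of functions $a(\theta)=\sum_{j\in\mathbb Z}a_je^{\mathrm ij\theta}$ with $\|a\|_W=\sum_j|a_j|<\infty$, and let $T(a)=(a_{j-i})_{i,j\ge1}$. A quasi-Toeplitz (QT) matrix is a sum $T(a)+E$ with $E$ compact on $\ell^2$. For $|\alpha|\le1$, Bini and Meini [5] associate with each even $a\in\mathcal W$ a QT matrix $P_\alpha(a)$ such that
$$P_\alpha(a)P_\alpha(b)=P_\alpha(ab),\qquad \|P_\alpha(a)\|_\infty\le(\tfrac32+|\alpha|)\|a\|_W .$$
The first property reduces matrix arithmetic to arithmetic on symbols, and is used in [5] to improve on the QT arithmetic of [4]. The second guarantees that a small error in the coefficients of the symbol is a small error in the matrix.

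Even symbols are the functions of $\cos\theta$. Let us replace $\cos\theta$ by a nonconstant real trigonometric polynomial $w$, so that $T(w)$ is a Hermitian banded Toeplitz matrix. Every $A=T(w)+E$ gives a multiplicative map $p\circ w\mapsto p(A)$. The issue is its boundedness, which is measured by
$$\Lambda_n(A)=\sup\{\|p(A)\|_\infty:\ \deg p\le n,\ \|p\circ w\|_W\le1\}.$$
Call $w$ *mirror symmetric* if $w(\beta-\theta)=w(\theta)$ for some $\beta$ and all $\theta$. In this case [5] yields a finitely supported Hermitian $E$ with $\Lambda_n(A)=1$.

We show that this is the only case in which a Hermitian trace class correction can succeed. If $w$ is not mirror symmetric, then for every such $E$,
$$\Lambda_n(A)\ge c\,n^{1/(8r-8)},$$
where $c>0$ and $r\ge2$ is the least number of preimages of a noncritical value taken by $w$. This covers all Hermitian corrections of finite rank, and those with summable entries considered in [3].

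We also show that the obstruction disappears for slightly larger corrections. For every real continuous $w$, the functions of $w$ that belong to $\mathcal W$ can be represented multiplicatively by QT matrices $P(a)$ with
$$\|a\|_W\le\|P(a)\|_\infty\le C\|a\|_W,$$
where $C$ is absolute. If $w$ is a trigonometric polynomial with nondegenerate critical points, we may require $P(w)-T(w)\in\mathcal S_q$ for all $q>1$, with $C$ depending on $w$.

To our knowledge, neither statement has appeared before. The lower bound is in the spirit of the Beurling–Helson theorem [2], by which only affine changes of variable preserve $\mathcal W$. That theorem does not imply it, because the reflection $\theta\mapsto\theta'$ defined by $w(\theta')=w(\theta)$ leaves every $p\circ w$ unchanged. Bounds in $\ell^q$ for wave operators are studied in [7, 11] for the discrete Laplacian and its square, whose symbols are even. Our proof combines the Kato–Rosenblum theory [12], wave packets of width $\sqrt n$ (compare [8]), and planar sets with several small projections and one large projection, as in work on the Kakeya problem [13].

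The construction is an infinity norm counterpart of the Weyl–von Neumann–Kuroda theorem [12, Ch. X], which has the same Schatten threshold but gives no control of row sums. It borrows Berg's gradual exchange [1], Voiculescu's absorption argument [17], the Eilenberg swindle as used in K-homology [10], and norms of Feichtinger type [9]. The closest work we know is that of Boedihardjo [6], who proves absorption and homotopy invariance theorems on $\ell^q$ for $1<q<\infty$. Here we need unitary matrices bounded on both $\ell^1$ and $\ell^\infty$.

Section 2 collects notation and known results. Section 3 proves the lower bound, and Section 4 constructs the bounded algebras. Section 5 discusses some special cases, and Section 6 concludes.

## 2 Preliminaries

Set $\mathbb T=\mathbb R/2\pi\mathbb Z$, $z=e^{\mathrm i\theta}$, $\mathbb Z^+=\{m\ge1\}$ and $\mathbb Z^-=\{m\le0\}$. For a matrix, $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ are the induced norms, possibly infinite. The symbols $\lesssim$ and $\asymp$ denote inequality and equivalence up to constants.

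We identify $f\in\ell^2(\mathbb Z)$ with $\hat f(\theta)=\sum_mf_me^{-\mathrm im\theta}$. The Laurent matrix $L(a)=(a_{j-i})_{i,j\in\mathbb Z}$ is then multiplication by $a$. Its compressions to $\mathbb Z^+$ and $\mathbb Z^-$ are $T(a)$ and $T^-(a)$.

For a finitely supported sequence $g$, put $[g]=\frac1{2\pi}\int|\hat g|$. This norm is invariant under translation and modulation, and $[gh]\le[g][h]$ for the entrywise product. The Cauchy–Schwarz inequality and Parseval's identity give, for $N\ge1$,
$$\|G\|_W\lesssim N^{1/2}\|G\|_{L^2}+N^{-1/2}\|G'\|_{L^2},\qquad [g]\lesssim N^{-1/2}\|g\|_2+N^{1/2}\|\Delta g\|_2,\tag{1}$$
where $(\Delta g)_m=g_{m+1}-g_m$.

The Schatten class $\mathcal S_q$ consists of the compact operators with $q$-summable singular values, and $\mathcal S_{1+}=\bigcap_{q>1}\mathcal S_q$. For every orthonormal basis $(e_\lambda)$,
$$\|X\|_{\mathcal S_q}^q\le\sum_\lambda\|Xe_\lambda\|^q,\qquad1\le q\le2.\tag{2}$$

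We use the following classical result [12, Ch. X].

**Theorem 1 (Kato–Rosenblum).** *Let $X,Y$ be bounded Hermitian operators, with $Y$ purely absolutely continuous and $X-Y\in\mathcal S_1$. The strong limits $\Omega_\pm=\lim_{t\to\pm\infty}e^{\mathrm itX}e^{-\mathrm itY}$ exist and are isometries with the same range. Moreover, $g(X)\Omega_\pm=\Omega_\pm g(Y)$ for bounded Borel functions $g$.*

The remaining material is needed only in Section 4. Fix a smooth $\omega:\mathbb R\to[0,\pi/2]$ equal to $0$ on $(-\infty,1]$ and to $\pi/2$ on $[2,\infty)$. For $k\ge0$ set
$$c_k(m)=\cos\omega(-2^{-k}m),\qquad s_k(m)=\sin\omega(-2^{-k}m),\qquad\chi_k=s_kc_{k+1}.$$
Then $\chi_k$ vanishes unless $2^k<-m<2^{k+2}$, and $c_j^2+\sum_{k\ge j}\chi_k^2=1$. With $\check\chi_k(m)=\chi_k(-m)$, the expression
$$|f|_*=\sum_{|m|\le1}|f_m|+\sum_{k\ge0}2^k\big([\chi_kf]+[\check\chi_kf]\big)$$
is a norm of the Besov space $B^1_{1,1}(\mathbb T)$. We recall two standard facts.

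**(B1)** [14] The constant $1$ and the periodized Meyer wavelets $\psi_{k,l}$, $k\ge0$, $0\le l<2^k$, form an orthonormal basis $(\psi_\lambda)$. The wavelet $\psi_{k,l}$ has level $k_\lambda=k$ and centre $\theta_\lambda=2\pi(l+\frac12)2^{-k}$. The constant is assigned level and centre $0$. One has
$$|f|_*\asymp\sum_\lambda2^{k_\lambda/2}|\langle f,\psi_\lambda\rangle|,\qquad\|(z-e^{\mathrm i\theta_\lambda})\psi_\lambda\|_{L^2}\lesssim2^{-k_\lambda}.$$
Moreover, $\psi_{k,l}(-\theta)=\psi_{k,2^k-1-l}(\theta)$, and basis functions whose levels differ by at least two have disjoint Fourier supports.

**(B2)** [16, Ch. 4], [15, Ch. 6] Let $\varphi$ be smooth and let $\kappa$ be a smooth orientation-preserving diffeomorphism of $\mathbb T$. The operator $\hat f\mapsto\varphi\cdot(\hat f\circ\kappa)$ is bounded for $|\cdot|_*$. Its commutator with the orthogonal projection $Q$ onto $\ell^2(\mathbb Z^-)$ is an integral operator with smooth kernel.

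## 3 A lower bound for trace class corrections

In this section $w$ is a real trigonometric polynomial that is not mirror symmetric, and $A=T(w)+E$ with $E=E^*\in\mathcal S_1$. Constants may depend on $w$ and $E$, but not on the large integer $n$.

Put $L=L(w)$ and $\widetilde A=T^-(w)\oplus A$. The operator $L$ is purely absolutely continuous and $\widetilde A-L\in\mathcal S_1$. Thus Theorem 1, with $X=\widetilde A$ and $Y=L$, provides $\Omega_\pm$.

The idea is to superpose wave packets that overlap heavily in the coefficients of $p\circ w$, but become separated after reflection at the boundary.

### 3.1 Reflection at the boundary

Let $r$ be as in the introduction. Choose an open interval $I\subset w(\mathbb T)$ whose closure contains no critical value and whose points $x$ have $r$ preimages $\theta_1(x),\dots,\theta_r(x)$. These branches are analytic near $\bar I$. Set $v_i=w'\circ\theta_i=1/\theta_i'$. Both signs occur among the $v_i$.

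**Lemma 1.** *After shrinking $I$, each $(v_j/v_i)'$ either vanishes identically or has no zero in $\bar I$. The second alternative holds whenever $v_iv_j<0$.*

*Proof.* The first claim follows from analyticity. If $v_j/v_i$ were a negative constant, then $\theta_j=\beta-c\theta_i$ with $c>0$. Hence $w(\beta-c\theta)=w(\theta)$ on an interval, and therefore on $\mathbb R$. Comparing the highest frequencies gives $c=1$, so $w$ would be mirror symmetric. ∎

We say that $f$ is *carried by branch $i$* if $\hat f$ is smooth with compact support in $\theta_i(I)$.

**Lemma 2.** *The branches can be numbered so that $v_1<0<v_2$ and $\gamma:=\langle\Omega_-u,\Omega_+\tilde u\rangle\ne0$ for some $u$ and $\tilde u$ carried by branches $1$ and $2$, respectively.*

*Proof.* If $\hat f$ is smooth with compact support in $\{w'<0\}$, integration by parts gives
$$(e^{-\mathrm itL}f)_m=O\big((|m|+|t|)^{-1}\big)\qquad\text{for }mt\ge0 .$$
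The spaces $\ell^2(\mathbb Z^\pm)$ reduce $\widetilde A$. Hence $\Omega_-f\in\ell^2(\mathbb Z^+)$ and $\Omega_+f\in\ell^2(\mathbb Z^-)$. By density, this holds whenever $\hat f$ vanishes outside $\{w'<0\}$.

Take a branch with $v_1<0$ and any $u\ne0$ carried by it. By Theorem 1, $\Omega_-u=\Omega_+f$ for some $f$ with $\hat f$ vanishing outside $w^{-1}(I)$. Since $0\ne\Omega_+f\in\ell^2(\mathbb Z^+)$, the function $\hat f$ is nonzero on a branch with $v_2>0$. Choose $\tilde u$ carried by this branch with $\langle f,\tilde u\rangle\ne0$. ∎

By Lemma 1 we may fix $s_*\ge2\max_{\bar I}|\theta_1'|$ so large that
$$sv_i\,(v_2/v_i)'+(v_2/v_1)'\ne0\quad\text{on }\bar I,\qquad s\ge s_*,\quad1\le i\le r.\tag{3}$$
Extend $\theta_1$ by zero outside $I$, and set
$$u_n=e^{-\mathrm in\theta_1(L)}u,\qquad\tilde u_n=e^{-\mathrm in\theta_1(L)}\tilde u.$$
Observe that $u_n$ is $u$ translated $n$ places to the right.

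**Lemma 3.** *As $n\to\infty$, $\Psi_n(\tau):=\langle e^{-\mathrm i\tau\widetilde A}u_n,e^{-\mathrm i\tau L}\tilde u_n\rangle$ tends to $\gamma$, uniformly for $\tau\ge s_*n$.*

*Proof.* We follow the classical estimate behind Theorem 1. For $\phi$ carried by a branch, the substitution $x=w(\theta)$ and Plancherel's theorem give
$$J_\pm(\phi,f):=\Big(\int_{\pm t>0}|\langle e^{-\mathrm itL}\phi,f\rangle|^2dt\Big)^{1/2}\lesssim\max|\hat\phi|\;\|f\|_2.\tag{4}$$
Write $V=\widetilde A-L=\sum_j\lambda_j\langle\cdot,f_j\rangle f_j$, with $(f_j)$ orthonormal and $\sum|\lambda_j|<\infty$. Since $\Omega_\pm\phi-\phi=\mathrm i\int_0^{\pm\infty}e^{\mathrm it\widetilde A}Ve^{-\mathrm itL}\phi\,dt$, we have
$$\begin{aligned}\|\Omega_\pm\phi-\phi\|_2^2&=2\operatorname{Re}\langle\Omega_\pm\phi-\phi,\Omega_\pm\phi\rangle\le2\int_{\pm t>0}|\langle Ve^{-\mathrm itL}\phi,\Omega_\pm e^{-\mathrm itL}\phi\rangle|\,dt\\&\le2\sum_j|\lambda_j|\,J_\pm(\phi,f_j)\,J_\pm(\phi,\Omega_\pm^*f_j).\end{aligned}$$

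Apply this with the minus sign to $\phi=u_n$, and with the plus sign to $\phi=e^{-\mathrm i\tau L}\tilde u_n$. In both cases $\max|\hat\phi|$ is fixed. The respective phases are $tx+n\theta_1(x)$ with $t<0$, and $(t+\tau)x+n\theta_1(x)$ with $t>0$. Their first derivatives have modulus $\gtrsim|t|+n$, and their second derivatives are $O(n)$.

Integration by parts thus gives $J_\pm(\phi,f)=O(n^{-1/2})$ for each fixed finitely supported $f$. By (4), $J_\pm(\phi,f)\to0$ for every $f$, uniformly in $\tau$. Dominated convergence yields $\|\Omega_\pm\phi-\phi\|_2\to0$, again uniformly. Consequently
$$\Psi_n(\tau)=\langle e^{-\mathrm i\tau\widetilde A}\Omega_-u_n,\Omega_+e^{-\mathrm i\tau L}\tilde u_n\rangle+o(1)=\gamma+o(1).\qquad∎$$

### 3.2 A family of polynomials

Fix a real $\eta\in C_c^\infty(-1,1)$ with $\int\eta^2=1$. For $b=(x,s)\in\mathbb R^2$ define
$$g_b(y)=\eta\big(\sqrt n\,(y-x)\big)e^{-\mathrm insy},\qquad h_b=\sqrt n\,g_b(L)\tilde u_n,\qquad F(b)=\langle g_b(\widetilde A)u_n,h_b\rangle.$$
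On $\mathcal O=I\times(s_*,\infty)$ consider the functions
$$\pi_i(b)=sv_i(x)\quad(1\le i\le r),\qquad\pi_0(b)=sv_2(x)+v_2(x)/v_1(x).$$
The number $n\pi_i(b)$ is the displacement of a free packet on branch $i$, and $n\pi_0(b)$ is the position of the reflected packet.

**Lemma 4.** *Uniformly for $b$ in compact subsets of $\mathcal O$,*
$$|(h_b)_m|\lesssim\big(1+|m-n\pi_0(b)|/\sqrt n\big)^{-2}.\tag{5}$$
*Moreover, there is a fixed compact set $R\subset\mathcal O$ such that $\int_R|F|\gtrsim1$ for large $n$.*

*Proof.* On branch $2$, the derivative of $sw+\theta_1\circ w$ with respect to $\theta$ is $\pi_0(w(\theta),s)$. On the support of $\hat h_b$ this equals $\pi_0(b)+O(n^{-1/2})$. Therefore $\hat h_b=\sqrt n\,e^{-\mathrm in\pi_0(b)\theta}\varphi(\theta)$, where $\varphi$ is supported on an arc of length $O(n^{-1/2})$ and $\varphi^{(j)}=O(n^{j/2})$ for $j\le2$. The trivial estimate and two integrations by parts give (5).

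Let $\mathcal F\eta$ be the Fourier transform of $\eta$ on $\mathbb R$. Plancherel's theorem for vector-valued functions gives
$$\int_{\mathbb R}F(x,s)\,dx=\frac1{2\pi}\int_{\mathbb R}|\mathcal F\eta(t)|^2\,\Psi_n(ns-\sqrt n\,t)\,dt.$$
The functions $\Psi_n$ are uniformly bounded, so by Lemma 3 the right side tends to $\gamma$ uniformly for $s\ge2s_*$. For large $n$, $h_b=0$ unless $x$ lies in a fixed compact interval $I'\subset I$. Take $R=I'\times[2s_*,3s_*]$. ∎

For $\nu\in\{1,\dots,K\}^r$, an *$i$-line* is a set of $K$ indices obtained by varying $\nu_i$ alone. We call a family of real numbers *separated* if their mutual distances are $\gtrsim n^{-1/2}$.

**Lemma 5.** *For large $n$ there are an integer $K\asymp n^{1/(4r-4)}$ and points $b_\nu=(x_\nu,s_\nu)$, $\nu\in\{1,\dots,K\}^r$, in a fixed compact subset of $\mathcal O$, such that:*

1. *the $K^r$ numbers $\pi_0(b_\nu)$ are separated;*
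2. *along each $i$-line, the $x_\nu$ are separated and $\pi_i(b_\nu)$ varies by $O(n^{-1/2})$;*
3. *$\sum_\nu|F(b_\nu)|\gtrsim K^r$.*

*Proof.* Since $(v_2/v_1)'\ne0$, the pair $(\pi_1,\pi_2)$ is a global coordinate system on $\mathcal O$. We work in these coordinates. Let $\xi_i$ be a smooth unit vector field tangent to the level curves of $\pi_i$. The fields $\xi_1$ and $\xi_2$ are constant.

Each level curve of $\pi_i$ is parametrized by $x$, and the derivative of $\pi_0$ along it is the expression in (3). Hence we can fix $\delta>0$ with the following properties. The closed $2\delta$-neighbourhood of $R$ lies in $\mathcal O$. Furthermore, if $b$ belongs to the closed $\delta$-neighbourhood $R'$ of $R$, the derivatives of $x$ and $\pi_0$ in each direction $\xi_i(b)$ have modulus $\asymp1$ throughout the $\delta$-ball about $b$.

For constants $M\ge2$ and $0<\varepsilon<1$ to be chosen, put $K=\lfloor\varepsilon n^{1/(4r-4)}\rfloor$ and
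$$b_\nu=b+n^{-1/2}\sum_{i=1}^r\nu_i\,(MK)^{r-i}\,\xi_i(b),\qquad b\in R'.$$
Since $r\le2r-2$, the coefficients of the $\xi_i(b)$ have sum at most $rM^{r-1}K^rn^{-1/2}\le rM^{r-1}\varepsilon^r$. Given $M$, we choose $\varepsilon$ so that this is at most $\delta$.

Let $i$ be the first position in which two indices differ. Changing that entry changes $\sqrt n\,\pi_0$ by at least $c(MK)^{r-i}$. Changing all later entries changes it by at most $CM^{-1}(MK)^{r-i}$, where $c,C$ do not depend on $M$. A large $M$ gives property 1.

The $x_\nu$ are separated along each line by the choice of $\delta$. For $i\le2$, $\pi_i$ is constant on $i$-lines. For $i\ge3$, the points of an $i$-line lie on a segment of length $O(K^{r-2}n^{-1/2})$. The derivative of $\pi_i$ in the direction $\xi_i(b)$ vanishes at $b$, so it is $O(K^rn^{-1/2})$ on that segment. The variation is thus $O(K^{2r-2}/n)=O(n^{-1/2})$. This proves property 2.

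It remains to choose $b$. For each $\nu$, the map $b\mapsto b_\nu$ has uniformly bounded Jacobian on $R'$. Its image contains $R$: for $b'\in R$, apply Brouwer's theorem to $b\mapsto b'-(b_\nu-b)$ on the closed $\delta$-ball about $b'$. Therefore $\int_{R'}|F(b_\nu)|\,db\gtrsim\int_R|F|\gtrsim1$. Summing over $\nu$ shows that some $b\in R'$ satisfies property 3. ∎

We can now prove the lower bound.

**Theorem 2.** *Let $w$ be a real trigonometric polynomial that is not mirror symmetric, and let $r$ be the least number of preimages of a noncritical value in $w(\mathbb T)$. For every Hermitian trace class $E$ there is $c>0$ such that*
$$\Lambda_n(T(w)+E)\ge c\,n^{1/(8r-8)},\qquad n\ge1.$$

*Proof.* Write $g_\nu,h_\nu$ for $g_{b_\nu},h_{b_\nu}$, and fix a compact interval containing the spectra of $L$ and $\widetilde A$. By Jackson's theorem, $\eta(\sqrt n(y-x_\nu))$ is within $O(n^{-2})$ of a polynomial of degree $n$, in the $C^1$ norm of that interval. The factor $e^{-\mathrm ins_\nu y}$ has $C^1$ norm $O(n)$ and is exponentially close to a Taylor polynomial of degree $O(n)$. We obtain polynomials $p_\nu$ of degree at most $C_1n$, with $C_1$ a fixed integer, such that
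$$\|p_\nu-g_\nu\|_{C^1}=O(1/n).$$
Consider $p=\sum_\nu\sigma_\nu p_\nu$ with signs $\sigma_\nu=\pm1$.

*The symbol is small for all signs.* Fix $i$ and an $i$-line. Let $G$ be the sum of $\sigma_\nu\,g_\nu\circ w$ over this line, restricted to $\theta_i(I)$ and extended by zero. By property 2, the summands have boundedly overlapping supports, of total length $O(K/\sqrt n)$. There is also an integer $m_0$ such that $m_0-ns_\nu w'(\theta)=O(\sqrt n)$ on the support of each summand.

Thus $e^{\mathrm im_0\theta}G$ is $O(1)$ and its derivative is $O(\sqrt n)$. Inequality (1) with $N=\sqrt n$ gives $\|G\|_W\lesssim\sqrt K$. There are $K^{r-1}$ lines for each $i$, and replacing the $g_\nu$ by the $p_\nu$ costs $O(K^r/n)$. Hence
$$\|p\circ w\|_W\lesssim K^{r-1/2}.\tag{6}$$

*The matrix is large for some signs.* Let $u_n^+$ be the restriction of $u_n$ to $\mathbb Z^+$. Since $u$ decays rapidly, $\|u_n^+\|_1\lesssim1$ and $\|u_n-u_n^+\|_2=O(1/n)$. The vectors $y_\nu=p_\nu(A)u_n^+$ therefore satisfy $\|y_\nu-g_\nu(\widetilde A)u_n\|_2=O(1/n)$. By (5), $\|h_\nu\|_2=O(n^{1/4})$, so $\langle y_\nu,h_\nu\rangle=F(b_\nu)+O(n^{-3/4})$.

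Property 1 and (5) give $\sum_\nu|(h_\nu)_m|\lesssim1$ for every $m$. Using property 3 and independent uniform signs, we find
$$K^r\lesssim\sum_\nu|\langle y_\nu,h_\nu\rangle|\lesssim\sum_m\max_\nu|(y_\nu)_m|\le\mathbb E\,\Big\|\sum_\nu\sigma_\nu y_\nu\Big\|_1.$$
Thus $\|p(A)\|_1\gtrsim K^r$ for some choice of signs.

Conjugating the coefficients of $p$ replaces $p(A)$ by its adjoint and preserves (6). Therefore $\Lambda_{C_1n}(A)\gtrsim\sqrt K$ for large $n$. The claim follows because $\Lambda_n(A)$ is nondecreasing and at least $1$. ∎

## 4 A family of bounded algebras

In this section $w$ is real and continuous. We denote by $\mathcal J$ either the ideal of compact operators or, when $w$ is a trigonometric polynomial, the ideal $\mathcal S_{1+}$. Up to and including Theorem 3, all implied constants are absolute.

Laurent matrices form a bounded algebra, so our task is to dispose of the left half $T^-(w)$ of $L(w)$. We first exchange its $\ell^1$ norm for a Besov norm, and then remove it with the help of diagonal matrices.

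### 4.1 Absorption

A *model* is a Hilbert space with a bounded Hermitian operator and a *gauge*, that is, a countable sum of continuous seminorms, possibly infinite. In a direct sum of models, the spaces are added orthogonally and the gauges are summed. We write $\mathsf X^\infty$ for the sum of countably many copies of $\mathsf X$.

A bounded operator $V$ between models is *regular* if both $V$ and $V^*$ are bounded for the gauges. For models $\mathsf X,\mathsf Y$ with operators $X,Y$, write $\mathsf X\prec\mathsf Y$ if there is a regular isometry $V$ whose *defect* $VX-YV$ belongs to $\mathcal J$. Write $\mathsf X\sim\mathsf Y$ if $V$ is unitary. Both relations are transitive and respect finite sums, and $\sim$ is symmetric. The basic models are
$$\mathsf T=(\ell^2(\mathbb Z^+),T(w),\|\cdot\|_1),\quad\mathsf L=(\ell^2(\mathbb Z),L(w),\|\cdot\|_1),\quad\mathsf N=(\ell^2(\mathbb Z^-),T^-(w),|\cdot|_*).$$

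Suppose that $X$ and $Y$ are direct sums of matrices $T(w)$, $T^-(w)$, $L(w)$ or $\operatorname{diag}(w(\theta_\lambda))$. To show that a defect lies in $\mathcal J$, it then suffices to show that it lies in $\mathcal S_{1+}$ when $w$ is replaced by $z$ and by $z^{-1}$. Indeed, this property passes to powers, hence to trigonometric polynomials, and compactness passes to uniform limits. For instance, (B1) and (2) give
$$L(w)-D\in\mathcal J,\qquad\text{where }D\psi_\lambda=w(\theta_\lambda)\psi_\lambda.\tag{7}$$

**Lemma 6.** *If $\mathsf Y\prec\mathsf T$ and $\mathsf X\oplus\mathsf Y\sim\mathsf Y$, then $\mathsf X\oplus\mathsf T\sim\mathsf T$.*

*Proof.* Let $V$ and $U$ realize the two hypotheses. The map
$$(f,g)\mapsto VU(f,V^*g)+(I-VV^*)g$$
is a regular unitary. Its defect lies in $\mathcal J$, because those of $U$, $V$ and $V^*$ do. ∎

Set $\phi_k(m)=\max(0,1-2^{-k}|m|)$. These are the coefficients of a Fejér kernel, so $[\phi_k]=1$.

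Call a model *admissible* if it has an orthonormal basis $(e_\lambda)$ of eigenvectors, with eigenvalues in $w(\mathbb T)$, and its gauge is equivalent to $\sum_\lambda2^{k_\lambda/2}|\langle f,e_\lambda\rangle|$, where the levels $k_\lambda$ are nonnegative integers satisfying $\sum_\lambda2^{-qk_\lambda}<\infty$ for every $q>1$.

**Lemma 7.** *We have $\mathsf L^\infty\prec\mathsf T$, and $\mathsf D\prec\mathsf T$ for every admissible $\mathsf D$.*

*Proof.* Cut a vector $f$ in the $j$th copy of $\mathsf L$ into the pieces $c_j(-|m|)f_m$ and $\chi_k(-|m|)f_m$, $k\ge j$. Translate the finite windows supporting all these pieces to disjoint intervals of $\mathbb Z^+$, leaving a gap before each one. This defines an isometry $V$, and the $\ell^1$ norms of $V$ and $V^*$ are at most $\sqrt2$.

For the symbols $z^{\pm1}$, column $(j,m)$ of the defect vanishes if $|m|<2^j$ and has norm $O(1/|m|)$ otherwise. By (2), the defect belongs to $\mathcal S_{1+}$.

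For the second claim, write the eigenvalue of $e_\lambda$ as $w(\vartheta_\lambda)$. Send $e_\lambda$ to the unit vector $f_\lambda$ proportional to $\phi_{k_\lambda}(m)e^{\mathrm im\vartheta_\lambda}$, placed in its own copy of $\mathsf L$. We have
$$\|f_\lambda\|_1\lesssim2^{k_\lambda/2},\qquad\|f_\lambda\|_\infty\lesssim2^{-k_\lambda/2},\qquad\|L(z^{\pm1})f_\lambda-e^{\pm\mathrm i\vartheta_\lambda}f_\lambda\|_2\lesssim2^{-k_\lambda}.$$
The first two bounds give regularity, and the third controls the defect through (2). Thus $\mathsf D\prec\mathsf L^\infty\prec\mathsf T$. ∎

### 4.2 The construction

For $k\ge0$, let $\mathsf L_k$ be the model $\mathsf L$ with its gauge replaced by
$$|f|_k=\sum_{j\in\mathbb Z}[\phi_k(\cdot-j)f].$$
We have $|f|_0=\|f\|_1$. Translations preserve $|\cdot|_k$, so
$$|L(a)f|_k\le\|a\|_W|f|_k,\qquad a\in\mathcal W.\tag{8}$$

**Lemma 8.** *The following statements hold uniformly in $k$.*

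1. *$|f|_k\asymp|f|_{k+1}$.*
2. *If $|\chi|\le1$ and $|\Delta\chi|\lesssim2^{-k}$, then $|\chi f|_k\lesssim|f|_k$.*
3. *If $f$ is supported in an interval of length $O(2^k)$, then $|f|_k\asymp2^k[f]$.*
4. *There is a regular isometry with zero defect from $\mathsf L_k$ to a finite sum of copies of $\mathsf L$.*

*Proof.* By (1), a bounded sequence $g$ with increments $O(2^{-k})$, supported in an interval of length $O(2^k)$, has $[g]\lesssim1$. Taking $g=\phi_k/\phi_{k+1}$, extended by zero, gives $|f|_k\lesssim|f|_{k+1}$. The converse follows from
$$\phi_{k+1}=\tfrac12\phi_k(\cdot+2^k)+\phi_k+\tfrac12\phi_k(\cdot-2^k).$$
For statement 2, take $g=\chi\min(1,2\phi_{k+1}(\cdot-j))$, which equals $\chi$ on the support of $\phi_k(\cdot-j)$.

In statement 3, the sum defining $|f|_k$ has $O(2^k)$ nonzero terms, each at most $[f]$. The reverse bound follows from $\sum_j\phi_k(\cdot-j)=2^k$.

Finally, set $N=2^{k+1}$, $\rho=N^{-1/2}\|\phi_k\|_2^{-1}\asymp1/N$, and
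$$(Vf)_{l,j}=\rho\sum_m\phi_k(m)f_{j+m}e^{-2\pi\mathrm ilm/N},\qquad1\le l\le N,\quad j\in\mathbb Z.$$
This map commutes with translations and is an isometry by the discrete Parseval identity. For a trigonometric polynomial $G$ of degree at most $N$, Bernstein's inequality gives
$$N^{-1}\sum_l|G(2\pi l/N)|\lesssim\|G\|_{L^1}+N^{-1}\|G'\|_{L^1}\lesssim\|G\|_{L^1}.$$
Hence $\|Vf\|_1\lesssim|f|_k$. The adjoint maps each coordinate vector to $\rho$ times a modulated translate of $\phi_k$. This has gauge $O(1)$ by statement 3. ∎

Let $\mathsf M=\bigoplus_{k\ge1}\mathsf L_k$. Statement 4 and Lemma 7 give $\mathsf M^\infty\prec\mathsf L^\infty\prec\mathsf T$. Since $\mathsf M\oplus\mathsf M^\infty\sim\mathsf M^\infty$, Lemma 6 yields
$$\mathsf T\oplus\mathsf M\sim\mathsf T.\tag{9}$$

**Lemma 9.** *We have $\mathsf N\oplus\mathsf T\oplus\mathsf M\sim\bigoplus_{k\ge0}\mathsf L_k$.*

*Proof.* The space of $\mathsf N\oplus\mathsf T$ is $\ell^2(\mathbb Z)$, with gauge $\|c_0f\|_1+\sum_k2^k[\chi_kf]$. Its operator differs from $L(w)$ by an element of $\mathcal J$. Define $U(f,g_1,g_2,\dots)=(h_0,h_1,\dots)$ by
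$$h_0=c_0f-s_0g_1,\qquad h_k=\chi_{k-1}f+c_{k-1}g_k-s_kg_{k+1}\quad(k\ge1).$$

At each site $m$, this map acts by an orthogonal matrix $U(m)$. For $m\ge-1$ it is the identity. For $2^k\le-m\le2^{k+1}$ it rotates $(f,g_{k+1})$ into $(h_k,h_{k+1})$, while $h_j=-g_{j+1}$ for $j<k$ and $h_j=g_j$ for $j>k+1$. Thus $U$ is unitary, with inverse
$$f=c_0h_0+\sum_{k\ge1}\chi_{k-1}h_k,\qquad g_k=c_{k-1}h_k-s_{k-1}h_{k-1}.$$

By Lemma 8, $|\chi_{k-1}f|_k\asymp2^k[\chi_{k-1}f]$. Also, $\chi_j\chi_{k-1}=0$ unless $|j-k+1|\le1$, so
$$\sum_j2^j[\chi_j\chi_{k-1}h_k]\lesssim|h_k|_k.$$
On the integers, $c_0$ is the indicator of $m\ge-1$, where all the $\chi_j$ vanish. The remaining terms are bounded by statements 1 and 2 of Lemma 8. Hence $U$ is regular.

The difference $U(m+1)-U(m)$ has a bounded number of nonzero entries, each $O(1/(1+|m|))$. By (2), the defects for $z^{\pm1}$ belong to $\mathcal S_{1+}$. ∎

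The next step uses the fact that $w(\mathbb T)$ is an interval.

**Lemma 10.** *If $\mathcal J$ is the ideal of compact operators, then $\mathsf N\oplus\mathsf T\sim\mathsf T$.*

*Proof.* Subtracting a constant, we may assume that $0\in w(\mathbb T)$. With $D$ as in (7), define
$$G_j\psi_\lambda=\frac{k_\lambda+1}{k_\lambda+1+j}\,\psi_\lambda,\qquad D_j=G_jD,\qquad j\ge0.$$
The model
$$\mathsf D=\bigoplus_{j\ge1}\big(\ell^2(\mathbb Z),\,D_j,\,2^{j/2}|\cdot|_*\big)$$
is admissible. Indeed, its eigenvalues lie in $w(\mathbb T)$, its levels are $j+k_\lambda$ by (B1), and $\sum_{j,k}2^k2^{-q(j+k)}<\infty$ for $q>1$.

The factor $(k+1)/(k+1+j)$ changes by at most $1/(k+j+1)$ when $j$ or $k$ increases by one. Moreover, $Q$ is block tridiagonal with respect to the wavelet levels, with finite blocks. It follows that $D_j-D_{j+1}$ and $QG_j-G_jQ$ are compact, with norms tending to zero.

By (7), $QD-DQ$ is compact. Since $G_j\to0$ strongly, $\|G_j(QD-DQ)\|_2\to0$. Hence $QD_j-D_jQ$ is also compact, with norm tending to zero.

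For $f_0\in\ell^2(\mathbb Z^-)$, consider
$$(f_0,f_1,\dots)\mapsto(h_1,h_2,\dots),\qquad h_j=Qf_{j-1}+(I-Q)f_j.$$
Its inverse is $f_0=Qh_1$, $f_j=Qh_{j+1}+(I-Q)h_j$. As $Q$ is bounded for $|\cdot|_*$, this is a regular unitary from $\mathsf N\oplus\mathsf D$ to $\mathsf D$. By (7) and the estimates above, its defect is block bidiagonal with compact blocks whose norms tend to zero. Thus $\mathsf N\oplus\mathsf D\sim\mathsf D$, and Lemmas 6 and 7 apply. ∎

Let $\mathcal W_w$ be the closed subalgebra of $\mathcal W$ formed by the symbols $f\circ w\in\mathcal W$ with $f$ continuous. For $w=\cos\theta$, it is the algebra of even symbols treated in [5].

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every real continuous $w$ there is a unital algebra homomorphism $P$ on $\mathcal W_w$ such that, for all $a\in\mathcal W_w$, the correction $P(a)-T(a)$ is compact on $\ell^2$ and*
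$$P(\bar a)=P(a)^*,\qquad\|P(a)\|_2=\max|a|,\qquad\|a\|_W\le\|P(a)\|_\infty\le C\|a\|_W.$$

*Proof.* Equation (9) and Lemmas 10 and 9 give
$$\mathsf T\sim\mathsf T\oplus\mathsf M\sim\mathsf N\oplus\mathsf T\oplus\mathsf M\sim\bigoplus_{k\ge0}\mathsf L_k.$$
Let $U$ be the resulting regular unitary. All the gauge bounds used to obtain it are independent of $w$. For continuous $a$, put
$$P(a)=U^*\Big(\bigoplus_{k\ge0}L(a)\Big)U.$$
The algebraic properties and the value of the 2-norm are immediate. For $a\in\mathcal W$, regularity and (8) give $\|P(a)\|_1\le C\|a\|_W$. Taking adjoints gives the same bound in the infinity norm.

Since $P(w)-T(w)$ is compact, so is $P(a)-T(a)$ when $a$ is a polynomial in $w$. Uniform approximation extends this to $\mathcal W_w$. Finally, the entries of a compact matrix tend to zero along each diagonal. Considering rows far from the boundary gives $\|P(a)\|_\infty\ge\|a\|_W$. ∎

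### 4.3 The size of the correction

Only Lemma 10 prevents us from taking $\mathcal J=\mathcal S_{1+}$ above. We now replace it by a reduction to the even case. This is possible because the Besov space, unlike $\mathcal W$, is invariant under smooth changes of variable.

**Theorem 4.** *Let $w$ be a real trigonometric polynomial whose critical points are nondegenerate. Then Theorem 3 holds with $P(w)-T(w)\in\mathcal S_q$ for every $q>1$, and with a constant $C$ depending on $w$.*

*Proof.* It suffices to prove $\mathsf N\oplus\mathsf T\sim\mathsf T$ for $\mathcal J=\mathcal S_{1+}$. By shifting coordinates, $\mathsf F\oplus\mathsf T\sim\mathsf T$ whenever $\mathsf F$ is finite-dimensional with an $\ell^1$ gauge. We may therefore disregard such summands.

*Reduction to cosines.* Suppose that $w$ has $d$ maximal arcs of increase. Let $w_i=\alpha_i+\beta_i\cos\theta$, with $\beta_i>0$, have the same range as $w$ on the $i$th arc. Together, the $w_i$ define a function $\tilde w$ on $d$ disjoint circles.

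At every value $x$, the functions $w$ and $\tilde w$ have equally many local maxima, local minima, increasing regular points and decreasing regular points. For the first three types, count the arcs having $x$ as top, bottom or interior value. The fourth number equals the third.

Cover $w(\mathbb T)$ by small disjoint open intervals about the critical values and by the open intervals between consecutive critical values. By the inverse function theorem and the Morse lemma, each interval $J$ of this cover admits an orientation-preserving diffeomorphism $\kappa:\tilde w^{-1}(J)\to w^{-1}(J)$ with $w\circ\kappa=\tilde w$. It induces the unitary $\hat f\mapsto\sqrt{\kappa'}\,\hat f\circ\kappa$.

Over an overlap of two intervals, use $x$ as the variable on every branch, with the weight that preserves the $L^2$ norm. The two unitaries become constant permutation matrices. Each has two diagonal blocks, corresponding to increasing and decreasing branches. Join them by a smooth path of unitary matrices with the same block structure, parametrized by $x$ and constant near the ends.

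This produces a unitary $\Phi:L^2(\mathbb T)\to L^2(\mathbb T)^d$ with $\Phi L(w)=\big(\bigoplus_iL(w_i)\big)\Phi$. By a partition of unity, the entries of $\Phi$ and $\Phi^*$ are finite sums of operators of the type in (B2).

*Compression.* Let $B$ be the compression of $\Phi$ from $\ell^2(\mathbb Z^-)$ to $\ell^2(\mathbb Z^-)^d$. It is regular from $\mathsf N$ to $\bigoplus_i\mathsf N_i$, where $\mathsf N_i$ is $\mathsf N$ with $w_i$ in place of $w$, and its defect has finite rank. By (B2), $B^*B-I$ and $BB^*-I$ have smooth kernels. In particular, $B$ is Fredholm, and the null spaces of $B$ and $B^*$ consist of smooth functions.

Let $V$ be the partial isometry in the polar decomposition of $B$. There is a function $h$, bounded on the spectra of $B^*B$ and $BB^*$, such that
$$V-B=B(B^*B-I)h(B^*B),\qquad V^*-B^*=B^*(BB^*-I)h(BB^*).$$
Namely, $h(t)=-1/(t+\sqrt t)$ for $t>0$, and $h(0)=0$. These differences are trace class and map $L^2$ boundedly into the Besov space. Thus $V$ is regular with trace class defect, and $\mathsf N\sim\bigoplus_i\mathsf N_i$ after adding finite-dimensional summands.

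*The even case.* In $\mathsf N_i$, discard the coordinate $m=0$, extend each sequence to an odd sequence, and divide by $\sqrt2$. This regular unitary turns the operator into the restriction of $L(w_i)$ to odd sequences. It is the reflection underlying the algebra $\mathcal P_0$ of [5].

The odd functions have the orthonormal basis $(\psi_{k,l}-\psi_{k,2^k-1-l})/\sqrt2$, with $k\ge1$ and $0\le l<2^{k-1}$. Since $w_i$ is even, the corresponding operator $D$ of (7) is diagonal in this basis. Hence, up to finite-dimensional summands, $\mathsf N$ is equivalent to an admissible model $\mathsf D_0$ with at most $d\,2^k$ vectors of level $k$.

Let $\mathsf D_j$ be $\mathsf D_0$ with its gauge multiplied by $2^{j/2}$. Then $\mathsf D=\bigoplus_{j\ge1}\mathsf D_j$ is admissible, and shifting $j$ gives $\mathsf D_0\oplus\mathsf D\sim\mathsf D$. Lemmas 6 and 7 yield $\mathsf D_0\oplus\mathsf T\sim\mathsf T$, as required. ∎

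## 5 Some special cases

Combining Theorem 2 with [5] gives a characterization of mirror symmetry.

**Corollary 1.** *A real trigonometric polynomial $w$ is mirror symmetric if and only if $\sup_n\Lambda_n(T(w)+E)<\infty$ for some Hermitian trace class $E$.*

*Proof.* If $w$ is mirror symmetric, a diagonal unitary similarity reduces us to even $w$. Take $A=P_1(w)$, where $P_1(a)=(a_{j-i}+a_{i+j-1})_{i,j\ge1}$. Its correction is Hermitian and finitely supported. By [5], $p(A)=P_1(p\circ w)$, whose absolute row sums are at most $\|p\circ w\|_W$. The converse is Theorem 2. ∎

The case $E=0$ concerns functions of an ordinary Toeplitz matrix.

**Corollary 2.** *If the real trigonometric polynomial $w$ is not mirror symmetric, there is a continuous $f$ such that $f\circ w\in\mathcal W$ and $\|f(T(w))\|_\infty=\infty$.*

*Proof.* The spectrum of $T(w)$ lies in $w(\mathbb T)$, so $f\circ w\mapsto f(T(w))$ is continuous from $\mathcal W_w$ to the 2-norm. If all its values had finite infinity norm, the closed graph theorem would make it bounded in that norm, contrary to Theorem 2. ∎

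These phenomena already occur for the pentadiagonal matrix
$$T(w)=\begin{bmatrix}0&1&\mathrm i/4&&\\1&0&1&\mathrm i/4&\\-\mathrm i/4&1&0&1&\ddots\\&\ddots&\ddots&\ddots&\ddots\end{bmatrix},\qquad w(\theta)=2\cos\theta-\tfrac12\sin2\theta.$$
Mirror symmetry would require $w_{-k}=e^{\mathrm ik\beta}w_k$, and the equations for $k=1,2$ are incompatible. The derivative $w'=2\sin^2\theta-2\sin\theta-1$ has exactly two zeros, both simple, so $r=2$. Every Hermitian trace class correction therefore gives $\Lambda_n\ge c\,n^{1/8}$, whereas a suitable Hermitian correction in $\mathcal S_{1+}$ gives $\sup_n\Lambda_n<\infty$.

For comparison, each row of $p(T(w))$ has at most $4n+1$ nonzero entries, and $\|p(T(w))\|_2\le\|p\circ w\|_W$. Hence $\Lambda_n(T(w))\le\sqrt{4n+1}$.

## 6 Conclusions

Among Hermitian banded Toeplitz matrices with Hermitian trace class corrections, the infinity norm bound of [5] can be achieved exactly for mirror symmetric symbols. For every other such symbol, a power of the degree is lost. With compact corrections, a bounded algebra exists for every real continuous generator. For real trigonometric polynomials with nondegenerate critical points, a correction in $\bigcap_{q>1}\mathcal S_q$ suffices.

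The construction is an existence result, and we make no claim about its computational efficiency. We have not determined the optimal exponent in Theorem 2, or whether that theorem extends to non-Hermitian corrections.

## References

1. I. D. Berg, On approximation of normal operators by weighted shifts. *Michigan Math. J.* 21 (1975), 377–383.
2. A. Beurling, H. Helson, Fourier–Stieltjes transforms with bounded powers. *Math. Scand.* 1 (1953), 120–126.
3. D. A. Bini, S. Massei, B. Meini, On functions of quasi-Toeplitz matrices. *Sb. Math.* 208 (2017).
4. D. A. Bini, S. Massei, L. Robol, Quasi-Toeplitz matrix arithmetic: a MATLAB toolbox. *Numer. Algorithms* 81 (2019), 741–769.
5. D. A. Bini, B. Meini, On certain matrix algebras related to quasi-Toeplitz matrices. arXiv preprint, May 2024.
6. M. T. Boedihardjo, Similarity of operators on $l^p$. arXiv:1706.08582.
7. S. Cuccagna, $L^p$ continuity of wave operators in $\mathbb Z$. arXiv:0809.2752.
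8. S. A. Denisov, G. Young, Wave operators for Jacobi matrices. arXiv:2604.18442.
9. H. G. Feichtinger, On a new Segal algebra. *Monatsh. Math.* 92 (1981), 269–289.
10. N. Higson, J. Roe, *Analytic K-Homology*. Oxford University Press, 2000.
11. S. Huang, X. Yao, The $\ell^p$-boundedness of wave operators for the fourth order Schrödinger operators on the lattice $\mathbb Z$. arXiv:2512.10649.
12. T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.
13. N. H. Katz, T. Tao, Bounds on arithmetic projections, and applications to the Kakeya conjecture. *Math. Res. Lett.* 6 (1999), 625–630.
14. Y. Meyer, *Wavelets and Operators*. Cambridge University Press, 1992.
15. A. Pressley, G. Segal, *Loop Groups*. Oxford University Press, 1986.
16. H. Triebel, *Theory of Function Spaces II*. Birkhäuser, 1992.
17. D. Voiculescu, A non-commutative Weyl–von Neumann theorem. *Rev. Roumaine Math. Pures Appl.* 21 (1976), 97–113.
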